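\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,listings}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\sz}[1]{\|#1\|}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\nf}{\mathrm{norm}}
\newcommand{\OO}{\mathcal O}
\newcommand{\FF}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{Minimal Forms of Orthologic Types\\ under Subtyping Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guilloud and Kun\v{c}ak showed that, in the absence of assumptions, a type with unions, intersections, negations and constructors can be normalized in quadratic time to its smallest equivalent in orthologic. We determine how far this result extends to a set $A$ of $m$ ground subtyping assumptions. Size counts type names and constructors, and $n$ is the size of the input. We show that one assumption, written with unions and intersections only, makes the smallest size NP-hard to approximate within $n^{1-\eps}$ for every $\eps>0$. We then present a normal form for arbitrary $A$, computable in time $\OO(n^2(1+m))$, whose size is within a factor $\max(1,\sz A/2)$ of the smallest. The exponent of $\sz A$ is optimal unless $\mathrm P=\mathrm{NP}$. For definitions and one-sided bounds of type names whose recursion passes through constructors, the factor drops to $1+\ln\sz A$, which is optimal up to a constant unless $\mathrm P=\mathrm{NP}$. With such bounds alone, the normal form is exactly minimal.
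\end{abstract}

\section{Introduction}

Type checkers simplify the types they infer, to keep later checks cheap and error messages readable. Guilloud and Kun\v{c}ak \cite{GK25} give this task a foundation by treating types as terms over ortholattices with monotonic and antimonotonic function symbols. They obtain two algorithms. The first decides subtyping under $m$ assumptions in time $\OO(n^2(1+m))$. The second maps a type in time $\OO(n^2)$ to a canonical equivalent of smallest size, but allows no assumptions.

Assumptions, however, are how that system expresses class declarations, recursive types and constrained polymorphism. A simplifier that ignores them cannot replace \texttt{Circle \& Shape} by \texttt{Circle}. It is therefore natural to ask whether the two algorithms can be combined.

We show that canonicity and the running time always survive, whereas minimality depends on the form of the assumptions. The three uses of assumptions just listed lead to three different answers, shown in Table~\ref{tab:results}. The \emph{ratio} of a simplifier compares its output with the smallest equivalent type. A set of declarations is \emph{guarded} if every cycle among the declared names passes through a constructor. All assumptions are ground, that is, they have no quantified type parameters.

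\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Assumptions & Ratio achieved & NP-hard ratio\\ \hline
none \cite{GK25} & $1$ & \\
guarded one-sided bounds on names & $1$ & \\
guarded definitions and bounds & $1+\ln\sz A$ & $c\ln\sz A$, for some $c>0$\\
arbitrary & $\max(1,\sz A/2)$ & $\sz A^{1-\eps}$, even for $m=1$
\end{tabular}
\caption{Simplification under assumptions of total size $\sz A$. Each upper bound is attained by a canonical form computed in time $\OO(n^2(1+m))$. The lower bounds also apply to simplifiers that are not canonical.}
\label{tab:results}
\end{table}

\paragraph{Contributions}
\begin{enumerate}
\item We prove (Section~\ref{sec:lower}) that under a single assumption it is NP-hard to distinguish types with an equivalent of size $n^\eps$ from types whose equivalents all have size at least $n^{1-\eps}$. Returning the input unchanged has ratio at most $n$, so in the worst case no efficient simplifier does substantially better unless $\mathrm P=\mathrm{NP}$. The instances need no negation or constructors, and the bound holds even if the output may use structure sharing.
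\item We present (Section~\ref{sec:norm}) a normal form for ortholattices with function symbols and arbitrary ground axioms. It costs no more to compute than the entailment algorithm of \cite{GK25}, and its ratio matches the lower bound in the exponent.
\item We show (Section~\ref{sec:decl}) that under guarded declarations the only difficulty left is set cover. This gives a logarithmic ratio and a matching lower bound. When all declarations are one-sided bounds, the set cover instances are easy and we recover exact minimality.
\end{enumerate}

\section{Bounds, Definitions, and Constraints in Type Checkers}

We first illustrate the three cases informally.

\paragraph{Class Declarations}
The declaration
\begin{lstlisting}
class Circle extends Shape, Comparable[Circle]
\end{lstlisting}
gives an upper bound on the name \texttt{Circle}. It is guarded, because \texttt{Circle} recurs only under \texttt{Comparable}. It lets us simplify \texttt{(Circle | Int) \& (Shape | Int)} to \texttt{Circle | Int}. We will see that removing redundant parts always reaches a smallest type in this case.

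\paragraph{Type Aliases}
With definitions, a simplifier must also choose which names to introduce:
\begin{lstlisting}
type Num = Int | Float
type Key = Int | String
\end{lstlisting}
The type \texttt{Int | Float | String} now has several smallest forms, among them \texttt{Num | String} and \texttt{Num | Key}. Finding one is a covering problem. We will see that nesting, negation and guarded recursion add no further difficulty.

\paragraph{Constrained Polymorphism}
A clause \texttt{where Q <: P} may relate two compound types. If $P\le Q$ already holds, the clause identifies all types between $P$ and $Q$, and the smallest of them need not occur anywhere in the program. Consider
\[
P=(y\lor x_0)\land(y\lor x_1),\qquad Q=y\lor x_0\lor x_1 .
\]
Both $y\lor x_0$ and $y\lor x_1$ lie between $P$ and $Q$, and we can read them as the two values of a bit. In a distributive lattice, $y\lor(x_0\land x_1)$ would lie between them too, giving the bit both values at once. In orthologic it does not. Our lower bound uses this failure of distributivity to force a small type to spell out a probabilistically checkable proof.

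\section{Preliminaries on Ortholattices}

An \emph{ortholattice} is a bounded lattice with an order-reversing involution $\neg$ such that $x\land\neg x=\bot$. As in \cite{GK25}, we add function symbols, each argument of which is covariant, contravariant or invariant. A \emph{model} is an ortholattice with interpretations of the variables and of the function symbols that respect these variances.

An \emph{axiom} is an inequality or equality between two terms. For a finite set $A$ of axioms, $s\le_A t$ means that $s\le t$ in every model of $A$, and $s\equiv_A t$ means that both inequalities hold. We drop the subscript when $A$ is clear. Terms modulo $\equiv_A$ form a model $\FF_A$ of $A$.

We keep all terms in negation normal form. An \emph{atom} is a variable, an application $F(t_1,\dots,t_k)$, or the negation of one of these. Every term is an atom, a constant $\bot$ or $\top$, a meet $t_1\land t_2$, or a join $t_1\lor t_2$. The notation $\neg t$ stands for the negation normal form of the negation of $t$.

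\begin{definition}[Size]
The size $\sz t$ is the number of occurrences of variables, constants and function symbols in $t$. We write $\sz A$ for the total size of both sides of all axioms and $m$ for the number of axioms. For an input term $T$, we let $n=\sz A+\sz T$. Finally, $\opt(t)$ is the least size of a term equivalent to $t$ under $A$.
\end{definition}

A term $t$ has at most $2\sz t$ subterms. Counting connectives as well would multiply sizes by at most $3$, which affects only constants in our approximation results. Statements of exact minimality refer to the measure above.

\begin{definition}[Normal Form Function]
A function $f$ on terms is a \emph{normal form function} for $A$ if $f(t)\equiv t$ for all $t$, and $s\equiv t$ implies that $f(s)$ and $f(t)$ are identical. It has \emph{ratio} $\rho$ if $\sz{f(t)}\le\rho\cdot\opt(t)$ for all $t$.
\end{definition}

We use the proof system $\mathit{CF}^+$ of \cite{GK25}. A sequent is an unordered pair of terms, each annotated $L$ or $R$. The sequent $s^L,t^R$ means $s\le t$, and $u^R$ has the same meaning as $(\neg u)^L$. The rules are the following, where $\Gamma,\Delta$ are annotated terms and an equality counts as two inequalities.
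\begin{itemize}
\item The sequents $s^L,s^R$ (\textsc{Hyp}), $\bot^L,\Delta$ and $\top^R,\Delta$ are derivable.
\item From $s_i^L,\Delta$ for one $i$, infer $(s_1\land s_2)^L,\Delta$. From $s_i^R,\Delta$ for both $i$, infer $(s_1\land s_2)^R,\Delta$. The rules for $\lor$ are dual. The rules for $\neg$ remove a negation sign and flip the annotation.
\item $F$-rule: infer $F(\vec s)^L,F(\vec t)^R$ from $s_i^L,t_i^R$ for covariant arguments, $t_i^L,s_i^R$ for contravariant arguments, and both for invariant arguments.
\item \textsc{Replace}: from $\Gamma,\Gamma$, infer $\Gamma,\Delta$.
\item \textsc{AxiomCut}: for an axiom $a\le a'$, from $\Gamma,a^R$ and $a'^L,\Delta$, infer $\Gamma,\Delta$.
\end{itemize}

\begin{theorem}[{\cite[Sections 4 and 5]{GK25}}]\label{thm:gk}
Every derivable sequent holds in all models of $A$, and $s\le_A t$ implies that $s^L,t^R$ is derivable. Unit propagation on the rule instances decides all sequents over the subterms of $T$ and $A$ in total time $\OO(n^2(1+m))$.
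\end{theorem}

We call the result of this computation the \emph{table}. It gives $\le_A$ on all subterms of $T$ and $A$, their negations, and the constants.

\begin{definition}[Anchors]
Choose one side of each axiom. The \emph{anchors} are the chosen sides, their negations, $\bot$ and $\top$, listed in a fixed order. We write $s\ll t$ if $s\le\beta\le t$ for some anchor $\beta$. A term is \emph{anchored} if it is equivalent to an anchor.
\end{definition}

If $s'\le s\ll t\le t'$, then $s'\ll t'$. Without axioms, $s\ll t$ means that $s\equiv\bot$ or $t\equiv\top$. The next lemma extends the conditions of Whitman \cite{Whi41} and Dean \cite{Dea64}.

\begin{lemma}[Whitman's Condition Modulo Anchors]\label{lem:W}
Let $s$ be an atom or a meet $s_1\land\dots\land s_k$, and let $t$ be an atom or a join $t_1\lor\dots\lor t_l$, where $k,l\ge2$. If $s\le t$, then one of the following holds:
\begin{enumerate}
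\item $s\ll t$;
\item $s$ is a meet and $s_i\le t$ for some $i$;
\item $t$ is a join and $s\le t_j$ for some $j$;
\item $s$ and $t$ are atoms with the same sign and head symbol, and their arguments are related as in the $F$-rule (in reverse if the sign is negative).
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that the meet and the join are binary. Take a derivation of $s^L,t^R$ and skip the negation rules at its end. These can only remove the sign of $s$ or $t$ when it is a negated atom, and they preserve the meaning of the sequent. Consider the last remaining rule.

A rule for $\land$ or $\lor$ gives (2) or (3). \textsc{Hyp} and the $F$-rule need opposite annotations, so both signs or neither were removed, and they give (4). \textsc{Replace} gives $s\equiv\bot$ or $t\equiv\top$, hence (1). \textsc{AxiomCut} gives $s\le a\le a'\le t$ or $s\le\neg a'\le\neg a\le t$, hence again (1). The rules for constants do not apply.

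The general case follows by induction on the number of meetands and joinands, since (1) and (3) persist when $s$ decreases, and (1) and (2) persist when $t$ increases.
\end{proof}

\section{Lower Bound for a Single Axiom}\label{sec:lower}

A \emph{lattice term} is built from variables with $\land$ and $\lor$ only.

\begin{theorem}[Inapproximability of Minimal Forms]\label{thm:lower}
Let $0<\eps<1/2$. Given a lattice term $T$ and a set $A$ consisting of one inequality between lattice terms, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \emph{Yes:} $\opt(T)\le\sz A^\eps$.
\item \emph{No:} every term $U\equiv_A T$ has size at least $n^{1-\eps}$, and every directed acyclic graph with binary connectives that represents such a term has at least $n^{1-\eps}$ nodes.
\end{itemize}
Here $U$ may contain negations, constants and function symbols.
\end{theorem}

We encode a system of tests as a pair of terms $P\le Q$, and show that any term between them contains, among its subterms, a solution to each test. We then turn the pair into one axiom.

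\begin{definition}[Test System]
A \emph{pattern} is a partial assignment to bits $1,\dots,\ell$. Two patterns are \emph{compatible} if they agree wherever both are defined. A \emph{test} is a list of pairwise incompatible patterns. An assignment $\pi\in\{0,1\}^\ell$ \emph{passes} a test if it extends one of its patterns. A \emph{test system} is a list of $N\ge2$ tests.
\end{definition}

\begin{theorem}[H{\aa}stad \cite{Has99}, Zuckerman \cite{Zuc07}]\label{thm:pcp}
For every $\delta>0$ there is a polynomial-time reduction from SAT to test systems with at most $N^\delta$ patterns per test, with the following property. If the formula is satisfiable, some assignment passes all $N$ tests. Otherwise, every assignment passes at most $N^\delta$ tests.
\end{theorem}

This is the statement from which Zuckerman derives the hardness of Max Clique. In the terminology of \cite{BGS98}, NP has verifiers with $R=\OO(\log n)$ random bits, $\delta R$ free bits, perfect completeness and soundness $2^{(\delta-1)R}$. Tests correspond to the $N=2^R$ random strings, and patterns to accepting views.

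We may assume in addition that no pattern is empty and that
\begin{equation}\label{eq:short}
N^\delta\ge\ell+28 .
\end{equation}
For the first property, add a bit that every pattern sets to $1$. For the second, replace the tests by all $t$-tuples of tests. The patterns of a tuple are the unions of $t$ pairwise compatible patterns, one from each component. This replaces $N$ by $N^t$ throughout Theorem~\ref{thm:pcp} and leaves $\ell$ unchanged. The least $t$ that achieves \eqref{eq:short} satisfies $N^t\le N(\ell+28)^{1/\delta}$, so the reduction remains polynomial.

\subsection{From Tests to Terms}

In this subsection there are no axioms. Take a variable $y$ and variables $x_{k,d}$ for $1\le k\le\ell$ and $d\in\{0,1\}$. For a pattern $\alpha$, define
\[
L_\alpha=\bigwedge\{x_{k,d}: \alpha(k)=d\text{ or }\alpha(k)\text{ is undefined}\},
\qquad
H_\alpha=\bigwedge\{x_{k,d}:\alpha(k)=d\}.
\]
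Then $L_\alpha\le H_\gamma$ if and only if every variable of $H_\gamma$ occurs in $L_\alpha$, that is, if and only if $\alpha$ and $\gamma$ are compatible. With $\alpha$ ranging over the patterns of test $i$, assumed to be nonempty, define
\[
P_i=\bigwedge_\alpha(y\lor L_\alpha),\qquad
Q_i=y\lor\bigvee_\alpha H_\alpha,\qquad
P=\bigvee_{i=1}^N P_i,\qquad Q=\bigwedge_{i=1}^N Q_i .
\]
For any term $v$, let $\pi_v$ be the assignment with $\pi_v(k)=1$ exactly when $v\le x_{k,1}$. Note that $\pi_v$ does not depend on a test.

\begin{lemma}[Extraction]\label{lem:extract}
Let $W$ contain no negations or function symbols. If $P_i\le W\le Q_i$, then $W$ has a subterm $v$ such that $\pi_v$ passes test $i$.
\end{lemma}

\begin{proof}
Two-valued models show that no lattice term is equivalent to $\bot$ or $\top$. Every term considered below lies between two lattice terms. Hence none is a constant, and case (1) of Lemma~\ref{lem:W} never occurs.

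Let $u$ be a smallest subterm of $W$ with $P_i\le u\le Q_i$. Making $y$ false and all other variables true shows $P_i\not\le y$. The opposite valuation shows $P_i\not\le H_\gamma$ for all $\gamma$. So $u$ is below no joinand of $Q_i$. By Lemma~\ref{lem:W} applied to $u\le Q_i$, the term $u$ is not a variable. It is not a meet either, since one of its children would then lie between $P_i$ and $Q_i$. Thus $u=u_1\lor u_2$, and $P_i\not\le u_1,u_2$ by minimality. Lemma~\ref{lem:W} applied to $P_i\le u$ yields a pattern $\alpha$ of test $i$ with $y\lor L_\alpha\le u$. (If the test has only one pattern, this is immediate.)

Now let $v$ be a smallest subterm of $W$ with $L_\alpha\le v\le Q_i$. By two applications of Lemma~\ref{lem:W}, a meet of variables that is below a join is below one of its joinands. So $v$ is not a join, by minimality. It is a variable, or a meet neither of whose children is below $Q_i$. By Lemma~\ref{lem:W}, either $v\le y$ or $v\le H_\gamma$ for a pattern $\gamma$ of test $i$. The first is impossible because $L_\alpha\not\le y$. In the second case $L_\alpha\le H_\gamma$, so $\gamma$ is compatible with $\alpha$, and hence $\gamma=\alpha$.

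We have shown $L_\alpha\le v\le H_\alpha$. If $\alpha(k)=1$, then $v\le H_\alpha\le x_{k,1}$. If $\alpha(k)=0$, then $x_{k,1}$ does not occur in $L_\alpha$, so $v\not\le x_{k,1}$. Therefore $\pi_v$ extends $\alpha$.
\end{proof}

\subsection{From Terms to an Axiom}

An axiom may create equivalences beyond the intended ones. Two fresh variables $p,q$ let us control them. Define
\begin{equation}\label{eq:instance}
T=(P\lor q)\land p,\qquad A=\{\,(Q\lor q)\land p\ \le\ (P\lor q)\land p\,\}.
\end{equation}

\begin{lemma}[Removing the Axiom]\label{lem:remove}
Suppose $P\le_\emptyset Q$ and $U\equiv_A T$. Then there is a term $W$ without negations or function symbols such that $P\le_\emptyset W\le_\emptyset Q$, and $W$ has at most as many distinct subterms as $U$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the lattice, without added bounds, generated by the variables of $A$ subject to $A$. Form the disjoint union of $\mathcal L$ and its dual $\mathcal L^{\mathrm{op}}$, with no comparabilities between the two, and add a new least element $0$ and a new greatest element $1$. This is an ortholattice, in which negation exchanges the two copies. Interpret the variables of $A$ in $\mathcal L$, and all other variables and all function symbols by $0$. We obtain a model of $A$, so $U$ has the same value as $T$, which lies in $\mathcal L$.

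Consider a subterm $u$ of $U$ with value in $\mathcal L$. It is an unnegated variable of $A$, a join whose children have values in $\mathcal L\cup\{0\}$, or a meet whose children have values in $\mathcal L\cup\{1\}$. Recursively deleting the children with value $0$ or $1$ gives a lattice term $u^\flat$ with the same value. Every subterm of $U^\flat$ has the form $u^\flat$ for a subterm $u$ of $U$. By the choice of $\mathcal L$, the equality $U^\flat=T$ holds in every lattice satisfying $A$.

Write $U^\flat[s,t]$ for the result of substituting $s$ for $p$ and $t$ for $q$, and work in $\FF_\emptyset$. The substitution $[P,\bot]$ makes both sides of the axiom equal to $P$. The substitution $[\top,Q]$ makes both equal to $Q$. Since lattice terms are monotonic,
\[
P\ \equiv_\emptyset\ U^\flat[P,\bot]\ \le_\emptyset\ U^\flat[\top,\bot]\ \le_\emptyset\ U^\flat[\top,Q]\ \equiv_\emptyset\ Q .
\]
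Take $W=U^\flat[\top,\bot]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\delta=\eps/4$ and compute a test system satisfying \eqref{eq:short}. Suppose that two tests, possibly equal, have no compatible pair of patterns. Then the formula is unsatisfiable, and we output a fixed no-instance: a join of sufficiently many distinct variables, under the axiom $z\le z$. Otherwise $P_i\le_\emptyset Q_j$ for all $i,j$, so $P\le_\emptyset Q$, and we output \eqref{eq:instance}.

We have $\sz{P_i}\le N^\delta(2\ell+1)$ and $\sz{Q_i}\le1+N^\delta\ell$. Hence
\[
N\le\sz A\le n=2\sz P+\sz Q+6\le14N^{1+2\delta}.
\]

\textbf{Satisfiable case.} Let $\pi$ pass all tests and put $R_\pi=\bigwedge_k x_{k,\pi(k)}$. If $\pi$ extends $\alpha$, then $L_\alpha\le R_\pi\le H_\alpha$. So $P\le y\lor R_\pi\le Q$. The term $(y\lor R_\pi\lor q)\land p$ thus lies between the two sides of the axiom and is equivalent to $T$. Its size is $\ell+3\le N^\delta\le\sz A^\eps$.

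\textbf{Unsatisfiable case.} Let $U\equiv_A T$, and take $W$ from Lemma~\ref{lem:remove}. By Lemma~\ref{lem:extract}, each of the $N$ tests is passed by $\pi_v$ for some subterm $v$ of $W$. Each $\pi_v$ passes at most $N^\delta$ tests. So $W$, and hence $U$, has at least $N^{1-\delta}$ distinct subterms. The negation normal form of a graph with $g$ nodes has at most $2g$ distinct subterms. Both $\sz U$ and $g$ are therefore at least
\[
\tfrac12N^{1-\delta}\ \ge\ 14N^{1-2\delta}\ \ge\ \bigl(14N^{1+2\delta}\bigr)^{1-4\delta}\ \ge\ n^{1-\eps}. \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:lower}
Assume $\mathrm P\ne\mathrm{NP}$, and let $0<\eps<1/2$ and $c\ge1$. Even for a single axiom:
\begin{enumerate}
\item no polynomial-time algorithm always returns an equivalent term of size at most $n^{1-\eps}\,\opt(T)^c$;
\item every normal form function computable in time polynomial in $n$ maps, for infinitely many $A$, some term of size at most $\sz A^\eps$ to a term of size at least $\sz A^{1-\eps}$.
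\end{enumerate}
\end{corollary}

\begin{proof}
For (1), apply Theorem~\ref{thm:lower} with a parameter below $\eps/(c+1)$. The size of the output then separates the two cases. For (2), in a yes-instance $T$ has the same normal form as a term of size at most $\sz A^\eps$. If (2) failed, the size of the normal form of $T$ would separate the two cases on all large instances.
\end{proof}

Thus, unless $\mathrm P=\mathrm{NP}$, an efficient normal form under axioms must sometimes enlarge its input by a factor close to $\sz A$. We show next that this factor suffices.

\section{Normal Form Algorithm for Ortholattices with Axioms}\label{sec:norm}

Let $b(A)$ be the sum, over the axioms neither of whose sides is a constant, of the size of the smaller side. Note that $b(A)\le\sz A/2$.

\begin{theorem}[Normalization under Axioms]\label{thm:upper}
Every finite set $A$ of axioms has a normal form function with ratio $\max(1,b(A))$. It is computable from $A$ and $T$ in time $\OO(n^2(1+m))$.
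\end{theorem}

In particular, the normal form is exactly minimal under disjointness and exhaustiveness constraints, which have the forms $s\le\bot$ and $\top\le s$.

The proof separates each join into a part shared by all its representations and a part that can be expressed by anchors. The next three lemmas hold for any choice of anchors.

\begin{definition}[Splitting]
To \emph{split} a term $w$, visit $w$, where a visit to a subterm $e$ performs the first applicable action:
\begin{enumerate}
\item if $e\ll w$, \emph{discard} $e$;
\item if $e=e_1\lor e_2$, visit $e_1$ and $e_2$;
\item if $e=e_1\land e_2$ and some $e_i\le w$, visit the first such $e_i$;
\item otherwise, \emph{keep} $e$.
\end{enumerate}
Let $D(w)$ be the discarded subterms. Let $E(w)$ contain one kept subterm from each equivalence class that is maximal among the kept subterms.
\end{definition}

Every visited term is below $w$, and $w\equiv\bigvee E(w)\lor\bigvee D(w)$. The members of $E(w)$ and $D(w)$ are disjoint subterms of $w$. A visited constant is always discarded.

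Let $B_w$ be the set of anchors below $w$. A \emph{completion} of $w$ is a set $C\subseteq B_w$ such that $w\equiv\bigvee E(w)\lor\bigvee C$. Replacing each discarded term by an anchor between it and $w$ gives a completion, so $B_w$ is one. Let $\kappa(w)$ be the least cardinality of a completion.

\begin{lemma}[Invariance]\label{lem:inv}
If $w\equiv w'$, then $E(w)$ and $E(w')$ represent the same equivalence classes. In particular, $w$ and $w'$ have the same completions. Moreover,
\[
\opt(w)\ \ge\ \kappa(w)+\sum_{e\in E(w)}\opt(e).
\]
\end{lemma}

\begin{proof}
Let $e\in E(w)$. Then $e\not\ll w$, and $e$ is an atom or a meet neither of whose children is below $w$. Since $e\le\bigvee E(w')\lor\bigvee D(w')\equiv w$, Lemma~\ref{lem:W} puts $e$ below one of these joinands. That joinand is not in $D(w')$, because $e\not\ll w$. So $e\le e'$ for some $e'\in E(w')$. By symmetry, $e'\le e''$ for some $e''\in E(w)$. As $E(w)$ is an antichain, $e\equiv e'$. The first claim follows by symmetry.

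For the inequality, take $w'$ of size $\opt(w)$. Then $\sz{w'}\ge|D(w')|+\sum_{e\in E(w')}\sz e$, and $|D(w')|\ge\kappa(w')=\kappa(w)$.
\end{proof}

Call a term \emph{trimmed} unless it is a meet or join equivalent to one of its two children. Every term has an equivalent trimmed subterm, and every term of minimal size is trimmed.

\begin{lemma}[Shape]\label{lem:shape}
Let $u\equiv u'$ be trimmed and not anchored. Then both are joins, both are meets, or both are atoms with the same sign, the same head symbol and pairwise equivalent arguments.
\end{lemma}

\begin{proof}
Neither term is a constant. Suppose that $u$ is not a join and $u'$ is not a meet, and apply Lemma~\ref{lem:W} to $u\le u'$. Case (1) would make $u$ anchored. Cases (2) and (3) would make $u$ or $u'$ equivalent to a child. So case (4) holds and both terms are atoms. The same argument applies with $u$ and $u'$ exchanged. Every combination other than two joins or two meets is covered by one of these two arguments. For two atoms, case (4) in both directions gives the equivalence of the arguments.
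\end{proof}

The algorithm is parametrized by a procedure \texttt{complete} that returns a completion.

\begin{lstlisting}
def norm($w$):
  if $w$ is anchored: return the first anchor equivalent to $w$
  while $w$ is not trimmed: $w$ := a child equivalent to $w$
  match $w$:
    case $x$ or $\neg x$: return $w$
    case $F(w_1,\dots,w_k)$: return $F($norm$(w_1),\dots,$norm$(w_k))$
    case $\neg F(w_1,\dots,w_k)$: return $\neg F($norm$(w_1),\dots,$norm$(w_k))$
    case $w_1\land w_2$: return $\neg\,$norm$(\neg w)$
    case $w_1\lor w_2$: return the sorted join of complete$(w)$
                    and of norm$(e)$ for $e\in E(w)$
\end{lstlisting}

Sorting is lexicographic for a fixed order on symbols, with each inserted anchor treated as one symbol.

\begin{lemma}[Correctness]\label{lem:correct}
Let $\rho\ge1$ bound the size of every anchor. Suppose that on joins $w$ that are not anchored, \textup{\texttt{complete}} returns a completion of total size at most $\rho\,\kappa(w)$ that depends only on the equivalence class of $w$. Then $\nf$ is a normal form function with ratio $\rho$. Apart from the calls to \textup{\texttt{complete}}, it runs in time $\OO(n^2(1+m))$.
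\end{lemma}

\begin{proof}
A join that is not anchored is not discarded at its root, so $E(w)$ consists of proper subterms. The meet case leads directly to the join case. Hence the recursion terminates, and $\nf(w)\equiv w$ by induction. Equivalent inputs take the same branch by Lemma~\ref{lem:shape}. By Lemmas~\ref{lem:inv} and~\ref{lem:shape}, they make recursive calls on equivalent terms, so they produce identical outputs.

We prove the ratio by induction. For anchored terms and for variables, use $\opt(w)\ge1$. For an application, Lemma~\ref{lem:shape} applied to a smallest equivalent term gives $\opt(w)=1+\sum_i\opt(w_i)$. For a meet, use $\opt(\neg w)=\opt(w)$. For a join, Lemma~\ref{lem:inv} gives
\[
\sz{\nf(w)}\le\rho\,\kappa(w)+\sum_{e\in E(w)}\rho\,\opt(e)\le\rho\,\opt(w).
\]

There are $\OO(n)$ calls, each on a subterm of $T$ or its negation. All comparisons are therefore in the table, and a test $e\ll w$ takes time $\OO(1+m)$. With anchors written as single symbols, $\nf(e)$ has length $\OO((1+m)\sz e)$. So trimming, visiting and negating cost $\OO(n(1+m))$ per call.

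To select maximal terms and to sort, we compare pairs of kept terms $e,e'$, at cost $\OO((1+m)\sz e\,\sz{e'})$ per pair. Two symbol occurrences of $T$ lie in different kept terms in at most one call, so these costs sum to $\OO(n^2(1+m))$. Finally, writing out the anchors costs $\OO(n^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each axiom, choose a constant side if there is one, and a smaller side otherwise. Let \texttt{complete}$(w)$ return $\emptyset$ if $w\le\bigvee E(w)$, and $B_w\setminus\{\bot\}$ otherwise. Since $w\not\equiv\top$, the set $B_w$ contains neither $\top$ nor an anchor together with its negation. So the result has total size at most $b(A)$, and it is empty when $\kappa(w)=0$. Lemma~\ref{lem:correct} applies with $\rho=\max(1,b(A))$.

To test $w\le\bigvee E(w)$, temporarily extend the table with the fewer than $|E(w)|$ new joins. Rule instances for old sequents mention only old sequents. There are $\OO(n|E(w)|)$ new sequents, each with $\OO(1+m)$ rule instances. The numbers $|E(w)|$ sum to $\OO(n)$ over all calls, which gives the time bound.
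\end{proof}

The same decomposition shows that, unless $\mathrm P=\mathrm{NP}$, the axiom in Theorem~\ref{thm:lower} cannot be fixed in advance.

\begin{corollary}
A smallest term equivalent to $T$ can be computed in time $n^{\OO(1+b(A))}$.
\end{corollary}

\begin{proof}
Modify the algorithm in two places. For an anchored $w$, search for a smallest equivalent term. For a join $w$ with $\kappa(w)>0$, search for a smallest term $c$ with $w\equiv\bigvee E(w)\lor c$, and use it in place of the completion. Both terms have size at most $\max(1,b(A))$. Symbols outside $A$ and $T$ are unnecessary, since we may interpret them by $\top$. So there are $n^{\OO(1+b(A))}$ candidates, each checked by Theorem~\ref{thm:gk}. In the proof of Lemma~\ref{lem:inv}, the term $\bigvee D(w')$ is a candidate for $c$. Hence $\opt(w)\ge\sz c+\sum_{e\in E(w)}\opt(e)$, and the output is minimal by induction.
\end{proof}

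\section{Normal Forms for Definitions and Bounds}\label{sec:decl}

\begin{definition}[Guarded Declarations]
A \emph{declaration} of a variable $X$ is a \emph{definition} $X=V$, or a \emph{bound} $X\le V$ or $V\le X$. We call $X$ a \emph{name} and $V$ its \emph{body}. A variable is \emph{exposed} in a term if it has an occurrence that is not under a function symbol. A set of declarations is \emph{guarded} if no name is declared twice and the relation ``$Y$ is exposed in the body of $X$'' has no cycle.
\end{definition}

Several upper bounds on one name can be merged with $\land$, and several lower bounds with $\lor$.

\begin{theorem}[Normalization under Declarations]\label{thm:decl}
Every nonempty guarded set $A$ of declarations has a normal form function with ratio $1+\ln\sz A$. If all declarations are bounds, it has one with ratio $1$. Both are computable from $A$ and $T$ in time $\OO(n^2(1+m))$.
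\end{theorem}

We choose the names as the anchor sides, so every anchor has size $1$. By Lemma~\ref{lem:correct}, it remains to compute completions of small cardinality.

As in \cite{GK25}, we turn bounds into definitions. Replace $X\le V$ by $X=X'\land V$, and $V\le X$ by $X=X'\lor V$, where $X'$ is a fresh undeclared variable. The result $A'$ is guarded and entails $A$, and its bodies have total size at most $\sz A$. Conversely, a model of $A$ becomes a model of $A'$ when each $X'$ is interpreted as $X$. Thus
\begin{equation}\label{eq:unprime}
s\le_{A'}t\quad\Longrightarrow\quad s[X':=X]\le_A t[X':=X],
\end{equation}
where all primed variables are replaced, and the two orders agree on unprimed terms. From now on, $\le$ means $\le_{A'}$ and bodies are those of $A'$. The \emph{unfolding} of a term replaces exposed names by their bodies until none is left. This terminates by guardedness.

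The key fact is that, after unfolding, Whitman's condition holds with no anchors other than the constants.

\begin{lemma}[Unfolding]\label{lem:unfold}
\leavevmode
\begin{enumerate}
\item Let $j\le w\not\equiv\top$. Suppose that $j$ is an atom other than a name or a negated name, or that $j$ is a meet neither of whose children is below $w$. If $w\equiv t_1\lor\dots\lor t_k$ with $k\ge1$, then $j\le t_i$ for some $i$.
\item Let $x$ be an undeclared variable that is not exposed in the unfolding of $j$. If $j\le x$ or $j\le\neg x$, then $j\equiv\bot$.
\end{enumerate}
\end{lemma}

\begin{proof}
We translate to the case without axioms. Let $\mathcal G$ be the finite set of applications that occur in $A'$ or in the terms of the statement. Take a fresh variable $z_g$ for each $g\in\mathcal G$, and a covariant unary symbol $G$. Define $u\mapsto u^\circ$ on all terms as follows. It commutes with the connectives and constants and fixes undeclared variables. A name $X$ with body $V$ has $X^\circ=V^\circ$. Finally,
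\[
F(\vec u)^\circ=G\Bigl(\bigvee\{z_g: g\in\mathcal G,\ g\le F(\vec u)\}\Bigr).
\]
Guardedness makes this well defined.

We claim that $u\le v$ implies $u^\circ\le_\emptyset v^\circ$. Consider the product ortholattice $\FF_{A'}\times\FF_\emptyset$. Interpret each variable $x$ by $([x],[x^\circ])$ and each symbol $F$ by
\[
\bigl(([u_1],o_1),\dots,([u_k],o_k)\bigr)\ \longmapsto\ \bigl([F(\vec u)],[F(\vec u)^\circ]\bigr).
\]
The class of $F(\vec u)^\circ$ depends only on the class of $F(\vec u)$, and depends on it monotonically. So this map is well defined and has the variances of $F$. By induction, every term $u$ has value $([u],[u^\circ])$. In particular all definitions hold, and the claim follows by projecting to the second component.

Conversely, interpret $z_g$ by $[g]$, the symbol $G$ by the identity, and each remaining variable by its own class in $\FF_{A'}$. If $u$ is a constant or a meet or join of subterms of the statement, then $u^\circ$ has value $[u]$. So for such terms, $u^\circ\le_\emptyset v^\circ$ implies $u\le v$.

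For (1), assume $k\ge2$. We have $j^\circ\le_\emptyset t_1^\circ\lor\dots\lor t_k^\circ$, and $j^\circ$ is an atom or the meet of the translations of the children of $j$. Apply Lemma~\ref{lem:W} without axioms and translate back. We find that $j\equiv\bot$, or $w\equiv\top$, or a child of the meet $j$ is below $w$, or some $j\le t_i$. The hypotheses exclude the second and third cases, and the first implies the last.

For (2), we have $j^\circ\le_\emptyset x$ or $j^\circ\le_\emptyset\neg x$, and $x$ does not occur in $j^\circ$. Substituting $\bot$ or $\top$ for $x$ gives $j^\circ\le_\emptyset\bot$.
\end{proof}

Fix a join $w$ that is not anchored. For a term $u\le w$, compute a set $J(u)$ by the following variant of splitting:
\begin{itemize}
\item ignore $\bot$;
\item at a name or negated name, visit its body or negated body;
\item at a join, visit both children;
\item at a meet with a child below $w$, visit the first such child;
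\item put any other visited term in $J(u)$.
\end{itemize}
Then $u\le\bigvee J(u)\le w$, and Lemma~\ref{lem:unfold}(1) applies to every member of $J(u)$. Let $J$ consist of the terms of $\bigcup_{\beta\in B_w}J(\beta)$ that are below no member of $E(w)$.

Since $w\not\equiv\top$, a name and its negation are never both visited. Hence $J$ consists of disjoint subterms of bodies, each body taken with one sign, and $|J|\le\sz A$.

\begin{lemma}[Completions Are Covers]\label{lem:cover}
A set $C\subseteq B_w$ is a completion if and only if every $j\in J$ is below some member of $C$.
\end{lemma}

\begin{proof}
If $C$ is a completion, Lemma~\ref{lem:unfold}(1) puts each $j\in J$ below a member of $E(w)\cup C$, and this member is not in $E(w)$. Conversely, the covering condition makes $\bigvee E(w)\lor\bigvee C$ an upper bound of every $J(\beta)$, hence of $B_w$. As $B_w$ is a completion, so is $C$.
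\end{proof}

\begin{lemma}[Bounds]\label{lem:bounds}
Suppose that all declarations in $A$ are bounds. Let $C$ be a completion whose members are maximal in $B_w$, and such that no proper subset of $C$ is a completion. Then $|C|=\kappa(w)$.
\end{lemma}

\begin{proof}
Let $C^*$ be a completion of cardinality $\kappa(w)$, and let $\beta\in C$. We first show that $\beta$ is below a member of $E(w)\cup C^*$.

The anchor $\beta$ is not a constant, so it is $X$ or $\neg X$ for some name $X$. Let $\beta'$ be $X'$ or $\neg X'$, with the same sign. Then $\beta\equiv\beta'\lor V$ or $\beta\equiv\beta'\land V$, where $V$ is the original bound of $X$ or its negation. There are three cases.

\textbf{Case $\beta'\le w$.} This includes the case $\beta\equiv\beta'\lor V$. By Lemma~\ref{lem:unfold}(1), $\beta'\le t$ for some $t\in E(w)\cup C^*$. Since $t$ is unprimed, \eqref{eq:unprime} gives $\beta\le t$.

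\textbf{Case $\beta\equiv\beta'\land V$ with $\beta',V\not\le w$.} Lemma~\ref{lem:unfold}(1) applies directly to $\beta'\land V$.

\textbf{Case $\beta\equiv\beta'\land V$ with $V\le w$.} Let $r=\bigvee E(w)\lor\bigvee(C\setminus\{\beta\})$, so that $w\equiv\beta\lor r$. By Lemma~\ref{lem:unfold}(1), every $j\in J(V)$ is below $\beta$ or below $r$. By guardedness, $X'$ is not exposed in the unfolding of $V$, and hence not in that of $j$. So if $j\le\beta\le\beta'$, Lemma~\ref{lem:unfold}(2) gives $j\equiv\bot$. In either case $j\le r$. Hence $\beta\le V\le r$, and $C\setminus\{\beta\}$ is a completion. This case is therefore impossible.

Since $\beta$ cannot be removed from $C$, it is below no member of $E(w)$. So it is below a member of $C^*$, and by maximality it is equivalent to that member. Distinct members of $C$ are inequivalent, again because none can be removed. Therefore $|C|\le|C^*|$.
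\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decl}]
The set cover instance of Lemma~\ref{lem:cover} depends only on the equivalence class of $w$, by Lemma~\ref{lem:inv}. It has at most $\sz A$ elements. In general, let \texttt{complete} run the greedy algorithm, breaking ties by the order of the anchors. It returns at most $(1+\ln\sz A)\,\kappa(w)$ anchors \cite{Joh74}.

For bounds, start instead with the first anchor of each maximal class of $B_w$. Go through these anchors in order, and delete each one whose deletion leaves a cover. By Lemma~\ref{lem:bounds}, exactly $\kappa(w)$ anchors remain.

Given the table for $A'$ and $T$, and visiting each body at most once, we can build the instance and run either procedure in time $\OO(\sz A(m+|E(w)|))$. Over all calls this sums to $\OO(n^2(1+m))$. Lemma~\ref{lem:correct} concludes the proof.
\end{proof}

The logarithm is necessary. The reduction below is the usual one for rewriting with definitions; compare \cite{BKM00}.

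\begin{theorem}\label{thm:log}
There is a constant $c>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns an equivalent term of size at most $c\ln\sz A\cdot\opt(T)$ for all sufficiently large $A$. This holds even when $T$ is a join of variables and $A$ defines each name as a join of undeclared variables.
\end{theorem}

\begin{proof}
Take a set cover instance with universe $Y$ and nonempty sets $Z_1,\dots,Z_m$ whose union is $Y$. View the elements as variables, and let $T=\bigvee Y$ and $A=\{X_i=\bigvee Z_i: 1\le i\le m\}$. A cover with $k$ sets gives an equivalent term of size $k$.

Conversely, $y\ll T$ for every $y\in Y$, so $E(T)=\emptyset$. By Lemma~\ref{lem:inv}, splitting any $U\equiv T$ yields, in polynomial time, a completion with at most $\sz U$ anchors. The two-valued model in which all of $Y$ is false shows that these anchors are $\bot$ or unnegated names. The models in which exactly one $y$ is true show that they form a cover.

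So the reduction preserves approximation ratios, and $\sz A$ is polynomial in the size of the instance. Set cover is NP-hard to approximate within $(1-\alpha)$ times the natural logarithm of the instance size, for every $\alpha>0$ \cite[Corollary 1.5]{DS14}. Taking $\alpha=1/2$ gives the result.
\end{proof}

The definitions in this proof are equivalent to the upper bounds $X_i\le\bigvee Z_i$ and $y\le\bigwedge\{X_i:y\in Z_i\}$, which are not guarded. Hence guardedness cannot be dropped from the exact part of Theorem~\ref{thm:decl}, unless $\mathrm P=\mathrm{NP}$.

\section{Related Work}

Shortest canonical forms for free lattices are due to Whitman \cite{Whi41}, and Bruns \cite{Bru76} studied free ortholattices. Quadratic normalization was obtained for ortholattices in \cite{GBMK23} and extended to function symbols in \cite{GK25}, in both cases without axioms. Entailment under axioms is treated in \cite{GK24,GK25}. Our proofs rely on the partial cut elimination theorem of \cite{GK25}.

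The closest earlier construction is Freese's canonical form for finitely presented lattices \cite{Fre89,FN16}, which builds on Dean's solution of the word problem \cite{Dea64}. We take from it the idea of making a join canonical by including all elements of the presentation that lie below it. Freese's form is written over the elements of a partial lattice, and is shortest only among terms that satisfy such a saturation condition. Theorem~\ref{thm:upper} adds negation and function symbols and saturates with only one side of each axiom. The latter is what bounds the ratio against all equivalent terms linearly in $\sz A$. For term algebras modulo ground equations, without lattice operations, polynomial-time canonical representatives are studied in \cite{JKK26}.

In description logics, finding a smallest equivalent concept is known to be NP-hard, both for rewriting with a terminology \cite{BKM00} and for $\mathcal{EL}$ with an ontology \cite{NK17}. In type inference, simplification of constraint sets was studied by Pottier \cite{Pot96}. We know of no earlier approximation guarantee or polynomial inapproximability factor for lattice or ortholattice terms under axioms.

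The proof of Theorem~\ref{thm:lower} follows the connection between proof checking and cliques \cite{FGLSS96,BGS98}. Lemma~\ref{lem:extract} is in the spirit of hardness results for finding a small hypothesis consistent with examples \cite{PV88}. Taking a power before the reduction, so that the witness is short compared with the instance, is an idea used for such problems in \cite{CLN14}. Those results restrict the form of the hypothesis. Here the output is an arbitrary term or graph, and the required structure comes from Whitman's condition.

\section{Conclusions}

We have determined how far minimal normalization of orthologic types extends to ground subtyping assumptions. A canonical form can always be computed within the time bound known for subtyping. It can be made exactly minimal for guarded one-sided bounds, and within a logarithmic factor of minimal for guarded definitions. A single unrestricted constraint makes a ratio of $\sz A^{1-\eps}$ NP-hard, and our algorithm achieves a ratio linear in $\sz A$.

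For a language designer, this distinguishes features that the subtyping algorithm treats alike: guarded class bounds and aliases admit good simplification, while general \texttt{where} clauses do not, unless $\mathrm P=\mathrm{NP}$. Our upper bounds concern types written as trees and assumptions without type parameters. We leave open the best ratios for declarations when sharing or parameters are allowed.

\end{document}
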